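# Branching floats and norm inflation for the Primitive Equations of the ocean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodet proved the existence of an optimal initial state for the viscous Primitive Equations in a periodic channel with no-slip walls, observed through floats drifting at fixed depth. There, the gradient of the control has $m\ge2$ horizontal derivatives in $L^2$. We give two obstructions to lowering $m$.

For $-1\le m<-1/2$, arbitrarily near the initial state of any strong solution, there is a finite-energy state with the following property. It has a solution, strong for positive times, in which every float released on a certain Cantor set has a continuum of trajectories. Hence the observation operator has no continuous extension. With this state as background, the control problem has no solution for suitable observations. In the scale $\nabla X_0\in L^q_{xy}L^1_z$ such examples exist for every $1\le q<2$, whereas for $q>2$ the observation operator is Lipschitz on bounded sets for short times.

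For $-1<m<0$ we prove norm inflation. It occurs in particular in $H^s$ for every $0<s<1$, although the scaling-critical index is $1/2$.

**Key words:** Primitive Equations, Lagrangian observations, optimal control, ill-posedness.

## Introduction

Floats drifting at a prescribed depth are an important source of information on deep currents. Variational data assimilation uses their positions to estimate the initial state of an ocean model, by minimizing a misfit plus a penalty. The penalty norm has to control both the flow and the floats.

Nodet [13] justified this procedure for the Primitive Equations (PEs) in anisotropic spaces $\mathcal U^{m+1}$, $m\ge2$. That paper proves a bound on the solution in the norm of the control, uniqueness of the trajectories, and existence of an optimal control. We ask how far $m$ can be lowered. The space $\mathcal U^1$ carries the $H^1$ norm, and $\mathcal U^{1/2}$ is critical for the scaling.

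For the Navier–Stokes equations, $H^{1/2}$ data give unique particle trajectories for short times, by Chemin and Lerner [4] (see also [5]). For Leray solutions, almost every trajectory is unique [6]. For the PEs, strong solutions with $H^1$ data are global [2, 9], and Giga, Gries, Hieber, Hussein and Kashiwabara [7, 8] treated data in $L^\infty_{xy}L^p_z$, under various boundary conditions.

The closest negative results concern stress-free walls. Liao and Tan [11] and Li, Liu, Titi and Wang [10] constructed non-unique Leray–Hopf solutions. One datum in [10] belongs to every $H^s$ with $s<1/2$, and uniqueness for $s\ge1/2$ is announced there.

Our two obstructions are different. The first is that floats can branch *within a single flow*. The second is that the bound on the solution fails for all $0<s<1$, including the range $1/2\le s<1$ of announced uniqueness.

Branching comes from the fact that a float at fixed depth is not a fluid particle. In the whole space, without rotation or temperature, $(u,v,w)=(f,0,-f)(t,x+z)$ solves the PEs whenever $\partial_tf=2\nu f''$. Fluid particles slide along the planes $x+z=\text{const}$. A float at $z=0$ crosses these planes and obeys $\dot x=f(t,x)$. If $f(0,\phi)=R/\phi$ with $R$ large, this equation has the solutions $0$ and $\pm c\sqrt t$. This flow has infinite energy, and the work is to localize it although it is large at every scale.

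Several ideas are borrowed. The norm $L^\infty_{xy}L^1_z$ comes from [7]. The invariance of the nonlinear term under tilting is Prandtl's transposition principle. Large, slowly varying solutions controlled through analytic smoothing appear in [3]. Norm growth by shearing a nearly passive component is used in [1, 12]. The strong action of the vertical velocity on vertical oscillations also drives the constructions of [10, 11].

Section 1 contains the setting and the theorems. Section 2 gives the estimates for the PEs and the positive result. Section 3 constructs the branching floats, and section 4 proves norm inflation.

## 1 Setting and main results

### 1.1 The equations and the spaces

Let $\Omega=\mathbb T^2\times(0,a)$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$. The state is $X=(U,\theta)$, where $U=(u,v)$, and we write $U^\perp=(-v,u)$. With $\nabla_2=(\partial_x,\partial_y)$, the PEs read

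$$
\begin{aligned}
&\partial_tU-\nu\Delta U+U\cdot\nabla_2U+w\partial_zU+\alpha U^\perp+\nabla_2p=0,\qquad \partial_zp=\beta\theta,\\
&\partial_t\theta-\nu\Delta\theta+U\cdot\nabla_2\theta+w\partial_z\theta+\gamma w=0,\qquad w=w(U)=-\int_0^z\nabla_2\cdot U,
\end{aligned}\tag{1}
$$

with the conditions

$$X=0\ \text{ at } z=0,a,\qquad \int_0^a\nabla_2\cdot U\,dz=0.\tag{2}$$

The constants $\nu>0$ and $\alpha,\beta,\gamma$ are arbitrary.

Let $\|\cdot\|_{2,m}$ be the norm of $L^2_zH^m_{xy}$. For real $m\ge-1$ and $1\le q<\infty$, let $\mathcal U^{m+1}$ and $\mathcal W^q$ be the completions of the smooth states satisfying (2) for the norms

$$\|X\|_{\mathcal U^{m+1}}^2=\|X\|_{2,m}^2+\|\nabla X\|_{2,m}^2,\qquad \|X\|_{\mathcal W^q}=\|\nabla X\|_{L^q_{xy}L^1_z}.$$

If $-1\le m\le0$, Fourier–sine series show that $\mathcal U^{m+1}\subset H^{m+1}(\Omega)$. If $m>0$, the Sobolev and Minkowski inequalities give $\mathcal U^{m+1}\subset\mathcal W^q$ for some $q>2$.

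Theorem 1 of [13] states the following for integers $m\ge2$. Every $X_0\in\mathcal U^{m+1}$ has a unique solution $X\in\mathcal C([0,t^*];\mathcal U^{m+1})$ with $\partial_tX\in L^2(0,t^*;L^2_zH^m_{xy})$, and

$$\sup_{t\le t^*}\|X(t)\|_{\mathcal U^{m+1}}\le C\|X_0\|_{\mathcal U^{m+1}},\tag{3}$$

where $t^*$ and $C$ depend on $X_0$ only through its norm.

We call a solution *strong* if it has this regularity with $m=2$. We denote by $\mathcal D_T\subset\mathcal U^3$ the set of states whose strong solution exists on $[0,T]$. It contains $0$.

### 1.2 The floats and the control problem

Fix a depth $z_0\in(0,a)$. A trajectory is a continuous curve, lifted to $\mathbb R^2$, such that

$$\dot\xi(t)=U(t,\xi(t),z_0)\quad(t>0),\qquad \xi(0)=\xi_0.\tag{4}$$

For $X_0\in\mathcal D_T$ it is unique, and the observation operator is $\mathcal G(t_1;X_0)=\xi(t_1)$ for $0<t_1\le T$.

**Problem 1.** Given an observation $d\in\mathbb R^2$, a background state $X_b$ and $\omega>0$, minimize over $\mathcal U^{m+1}$ the cost

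$$\mathcal J(X_0)=\tfrac12|\mathcal G(t_1;X_0)-d|^2+\tfrac\omega2\|X_0-X_b\|^2_{\mathcal U^{m+1}}.\tag{5}$$

The existence theorem of [13] takes $X_b=0$, while its numerical section uses a background state. For small $m$, Problem 1 first requires an extension of $\mathcal G$ beyond $\mathcal D_T$.

### 1.3 Main results

**Theorem 1.** *Let $-1\le m<-1/2$, $1\le q<2$ and $0<\kappa<\min(-1-2m,\,2-q)$. Let $T,\delta>0$, $\xi_0\in\mathbb T^2$ and $X_0^\circ\in\mathcal D_T$. There exist a state $X_0^*\in\mathcal U^{m+1}\cap\mathcal W^q$ within $\delta$ of $X_0^\circ$ in both norms, a solution $X^*$ of (1)–(2), and a compact set $\Sigma\ni\xi_0$ of Hausdorff dimension $\kappa$, with the following properties.*

1. *$X^*\in\mathcal C([0,T];L^2)\cap L^2(0,T;H^1)$ and $X^*(0)=X_0^*$. The solution is strong on $[\tau,T]$ for every $\tau>0$, and $\|U^*(t)\|_{L^\infty}\le Ct^{-1/2}$.*
2. *There are states $X_0^N\in\mathcal D_T$, converging to $X_0^*$ in both norms, whose strong solutions converge to $X^*$ in $L^1(0,T;L^\infty)$.*
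3. *From every point of $\Sigma$ starts a continuum of trajectories of $U^*$ at depth $z_0$, pairwise distinct at every $t\in(0,T]$.*

For finite-energy data ($m=-1$, $q=1$), the dimension of $\Sigma$ can be arbitrarily close to $1$.

**Corollary 1.** *In this setting, let $0<t_1\le T$ and $X_b=X_0^*$. Extend $\mathcal G(t_1;\cdot)$ in any way to a single-valued map on $\mathcal U^{m+1}$. Then the extension is discontinuous at $X_0^*$. Moreover, for a continuum of observations $d$ and every $\omega>0$, Problem 1 has infimum $0$ and no solution.*

Both statements are proved in section 3. The threshold $q=2$ cannot be raised.

**Theorem 2.** *Let $2<q<\infty$ and $\rho>0$. There are $t^*,C>0$ such that all $X_0,X_0'\in\mathcal U^3$ of $\mathcal W^q$ norm at most $\rho$ belong to $\mathcal D_{t^*}$ and satisfy*

$$|\mathcal G(t_1;X_0)-\mathcal G(t_1;X_0')|\le C\|X_0-X_0'\|_{\mathcal W^q},\qquad 0<t_1\le t^*.$$

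The proof is in section 2. It covers the norms $\mathcal U^{m+1}$ for every $m>0$. Our last result, proved in section 4, rules out (3) for $-1<m<0$.

**Theorem 3.** *Let $-1<m<0$ and $\delta>0$. There exist $t\in(0,\delta)$ and a smooth $X_0\in\mathcal D_t$ such that*

$$\|X_0\|_{\mathcal U^{m+1}}\le\delta,\qquad \|v(t)\|_{2,m+1}\ge1/\delta.$$

*In particular, norm inflation occurs in $\mathcal U^s$ and in $H^s(\Omega)$ for every $0<s<1$.*

**Remark 1.** The endpoint in Theorem 3 is optimal. The $L^2$ norm of the nonlinear term is at most $C\|X\|_{H^1}\|X\|_{H^2}$, so the classical linear $H^2$ theory gives (3) for $m=0$ and small data (see [14]).

**Remark 2.** We do not decide here whether trajectories are unique for $-1/2\le m\le0$. We do not claim that $X^*$ is the only weak solution with its initial state. Corollary 1 does not address existence for $X_b=0$, nor relaxed problems in which the trajectory is also an unknown.

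## 2 Estimates for the Primitive Equations

Rescaling time and velocity, we take $\nu=1$. Write $p=p_s(t,x,y)+\beta\int_0^z\theta$. Then (1) becomes

$$\partial_tX-\Delta X+(\nabla_2p_s,0)+B(X,X)+\Lambda X=0,\tag{6}$$

where

$$B(X,X')=U\cdot\nabla_2X'+w(U)\partial_zX',\qquad \Lambda X=\Big(\alpha U^\perp+\beta\int_0^z\nabla_2\theta,\ \gamma w(U)\Big).$$

From now on,

$$\|f\|=\sup_{x,y}\int|f(x,y,z)|\,dz$$

is the norm of $\mathbb B=\mathcal C(\mathbb T^2;L^1(0,a))$. We use the same notation for functions defined for all $z\in\mathbb R$. Note that $L^2_zH^2_{xy}$ is dense in $\mathbb B$, and that $\|f\|_{L^\infty}\le\|\partial_zf\|$ if $f$ vanishes at $z=0$. Constants may depend on $T$ and on the physical constants.

### 2.1 The linear equations

We use the following notation:

- $\bar F$ is the vertical mean of $F$;
- $Q(U,\theta)=(\nabla_2\Delta_2^{-1}\nabla_2\cdot U,0)$;
- $S(t)F$ solves $\partial_tX-\Delta X+(\nabla_2p_s,0)=0$ and (2), with initial value $F-Q\bar F$;
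- $G(t)$ is the heat semigroup on $\mathbb T^2\times\mathbb R$.

**Proposition 1.** *For $0<t\le T$, $F\in\mathbb B$, $X_0\in\mathcal U^3$ and $2<q<\infty$,*

$$\|S(t)F\|\le C\log(2+1/t)\|F\|,\qquad\|\nabla S(t)F\|\le Ct^{-1/2}\|F\|,\tag{7}$$

$$\|\nabla S(t)X_0\|\le Ct^{-1/q}\|X_0\|_{\mathcal W^q}.\tag{8}$$

*If $F$ is supported in $\mathbb T^2\times I$ with $I\subset(0,a)$ compact, then on $\Omega$*

$$S(t)F=G(t)F-e^{t\Delta_2}Q\bar F+\mathcal R,\qquad\|\nabla\mathcal R\|\le C_It^{-1/4}\|F\|.\tag{9}$$

**Proof.** Let $E(t)$ be the Dirichlet heat semigroup on $(0,a)$. Set $e(t)=E(t)1$ and $b(t)=\int_0^ae(t)\,dz>0$. The function $e$ takes values in $[0,1]$ and decreases in $t$. It is therefore concave in $z$, so $\|\partial_ze\|_{L^1}\le2$. Comparison with the two half-lines gives

$$1-e(t,z)\le2e^{-\min(z,a-z)^2/4t},\qquad a-b(t)\le C\sqrt t.$$

For $h\in L^1(0,a)$, define

$$K(t)h=\bar h\,e(t)+\int_0^te(t-s)\varpi(s)\,ds,$$

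where $\varpi$ is chosen so that $E(t)h-K(t)h$ has zero mean. After differentiation in time, this condition reads

$$a\varpi+b'*\varpi=\int_0^ah\,\partial_te\,dz-\bar h\,b'.$$

Convolution with $b'$ has norm at most $a-b(t)<a$ on $L^1(0,t)$. So $\varpi$ exists and is unique, and

$$b(T)\int_0^t|\varpi|\le\int_0^a|h|(1-e(t))\,dz+|\bar h|(a-b(t)).$$

It follows that $\|K(t)h\|_{W^{1,1}}\le C\|h\|_{L^1}$. If $h$ is supported in $I$, the same inequality and the method of images give

$$\|K(t)h-\bar h\|_{L^1}+\|(E(t)-e^{t\partial_z^2})h\|_{W^{1,1}(0,a)}\le C_I\sqrt t\,\|h\|_{L^1}.$$

The function $E(t)h-K(t)h$ solves the Dirichlet heat equation with the $z$-independent source $-\varpi$. In each horizontal Fourier mode, the pressure acts only on the velocity component parallel to the wave vector. Hence

$$S(t)=e^{t\Delta_2}\big(E(t)-QK(t)\big).\tag{10}$$

Now $e^{t\Delta_2}Q=-\int_t^\infty\nabla_2\nabla_2\cdot e^{s\Delta_2}\,ds$. Its kernel therefore has $L^1$ norm at most $C\log(2+1/t)$ and $L^{q'}$ norm at most $Ct^{-1/q}$. The gradient of this kernel has $L^1$ norm at most $Ct^{-1/2}$.

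Together with $\|\partial_zE(t)\|_{L^1\to L^1}\le Ct^{-1/2}$, these bounds prove (7) and (9). For (8), we also use that $\nabla_2$ commutes with $S(t)$, and that $\partial_zE(t)X_0$ is the Neumann heat flow of $\partial_zX_0$. □

### 2.2 The nonlinear terms

For states vanishing on the walls,

$$\|B(X,X')\|\le C\|\nabla X\|\,\|\nabla X'\|,\qquad\|\Lambda X\|\le C\|\nabla X\|.\tag{11}$$

Let $D=(D_1,D_2)=(\partial_x-\partial_z,\partial_y)$. These derivatives are tangent to the planes $x+z=\text{const}$. Since $w+u=-\int_0^zD\cdot U$, we have

$$B(X,X')=U\cdot DX'-\Big(\int_0^zD\cdot U\Big)\partial_zX',\tag{12}$$

and therefore

$$\|B(X,X')\|\le C\big(\|\partial_zU\|\,\|DX'\|+\|DU\|\,\|\partial_zX'\|\big).\tag{13}$$

Multiplying (6) by $X$ shows that strong solutions satisfy

$$\|X(t)\|_{L^2}^2+\int_0^t\|\nabla X\|_{L^2}^2\le e^{Ct}\|X_0\|_{L^2}^2.\tag{14}$$

We call $X$ *mild* if it vanishes on the walls, $\nabla X\in\mathcal C((0,T];\mathbb B)$, and for $0<\tau<t\le T$

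$$X(t)=S(t-\tau)X(\tau)-\int_\tau^tS(t-s)\big(B(X,X)+\Lambda X\big)(s)\,ds.\tag{15}$$

Strong solutions are mild, and for them $\tau=0$ is allowed.

**Proposition 2.** *Let $X$ be mild.*

*(a) $X$ is strong on $[\tau,T]$ for every $\tau>0$.*

*(b) If $\|\nabla X(t)\|\le Mt^{-1/2}$ on $(0,T]$, then $\|\nabla_2X(t)\|_{L^\infty}\le C_Mt^{-1/2}\|\nabla X(t/2)\|$.*

*(c) Suppose that (15) holds for $\tau=0$ with $X(0)\in\mathcal U^3$, and that $\|\nabla X(t)\|=O(t^{\eta-1/2})$ for some $\eta\in(0,1/2]$. Then $X$ is strong on $[0,T]$.*

**Proof.** Let $\partial$ be a horizontal derivative. The corresponding difference quotients of $X$ solve linear integral equations whose coefficients and data converge in $\mathbb B$. By (7), (11) and Gronwall's lemma for weakly singular kernels, $\nabla\partial X\in\mathcal C((\tau,T];\mathbb B)$ and

$$\|\nabla\partial X(t)\|\le\frac{C\|\nabla X(\tau)\|}{\sqrt{t-\tau}}+C\int_\tau^t\frac{1+\|\nabla X(s)\|}{\sqrt{t-s}}\|\nabla\partial X(s)\|\,ds.$$

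Applying this on $[t/2,t]$ proves (b).

The same argument applies to second horizontal derivatives. Thus $U$, $w$ and their horizontal derivatives up to order two are bounded and continuous for $t\ge\tau$. So $Z\mapsto B(X,Z)+\Lambda Z$ is bounded from $\mathcal U^3$ to $L^2_zH^2_{xy}$.

By the spectral theorem, $S(t)$ maps $L^2_zH^2_{xy}$ to $\mathcal U^3$ with norm at most $Ct^{-1/2}$. The linear equation obtained by freezing the first argument of $B$ in (15) therefore has a solution in $\mathcal C((\tau,T];\mathcal U^3)$, of norm $O((t-\tau)^{-1/2})$. By (7), (11) and Gronwall's lemma, this solution is $X$. The linear $L^2$ theory then gives the regularity of $\partial_tX$, which proves (a).

For (c), let $\tilde X$ be the local strong solution with the same initial state. The quantity $n(t)=\sup_{s\le t}s^{1/2-\eta}\|\nabla(X-\tilde X)(s)\|$ satisfies $n(t)\le Ct^\eta n(t)$. So it vanishes for small $t$, and (a) concludes. □

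### 2.3 Proof of Theorem 2

Consider (15) with $\tau=0$, in the norm $\sup_{t\le t^*}t^{1/q}\|\nabla X(t)\|$. The free term is at most $C\rho$ by (8). By (7) and (11), the bilinear and linear terms have norms $O((t^*)^{1/2-1/q})$ and $O((t^*)^{1/2})$.

For small $t^*$, the contraction principle gives a solution which depends in a Lipschitz way on $X_0$. By Proposition 2 it is strong, and

$$\|\nabla_2U(t)\|_{L^\infty}\le Ct^{-1/2-1/q},\qquad\|(U-U')(t)\|_{L^\infty}\le Ct^{-1/q}\|X_0-X_0'\|_{\mathcal W^q}.$$

Both bounds are integrable in time, so Gronwall's lemma in (4) ends the proof. □

In particular, a strong solution can be continued as long as $\|\nabla X\|$ stays bounded.

## 3 Construction of branching floats

We build an approximate solution from tilted layers, invert the linearized equations around it, and correct it to an exact solution. We then study its trajectories. By translation we take $\xi_0=0$.

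### 3.1 The approximate solution

Let $r=2^{-1/\kappa}<1/2$. Let $\Sigma_0\subset[0,1]$ be the Cantor set obtained by keeping, at each step, the two end intervals of relative length $r$. It has dimension $\kappa$. Set $\Sigma=\{0\}\times\Sigma_0$, and let $y_{n,j}$, $1\le j\le2^n$, be the left endpoints of the intervals of generation $n$.

The assumption on $\kappa$ allows us to fix $0<\eta\le1/8$ such that

$$\tfrac32+(1-5\eta)\big(m-1+\tfrac\kappa2\big)<0,\qquad 1-(1-5\eta)\tfrac{2-\kappa}q<0.\tag{16}$$

Define two geometric sequences by $\mu_n=r^{-n}=\lambda_n^{1-5\eta}$. Choose two profiles:

- $\chi\in\mathcal C_c^\infty(-1,1)$, even, nonincreasing on $\mathbb R_+$, with $\chi(0)=1$;
- $g\in\mathcal C_c^\infty(r-\frac12,\frac32-r)$, with $g=1$ on $[0,1]$ and $\int g=0$.

The terms of $g_n(y)=\sum_jg(\mu_n(y-y_{n,j}))$ have disjoint supports, and $g_n=1$ on $\Sigma_0$.

We use the coordinates $\phi=x+z-z_0$ and $\sigma=x-z+z_0$, in which

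$$\partial_z=\partial_\phi-\partial_\sigma,\qquad D=(2\partial_\sigma,\partial_y),\qquad\Delta=2\partial_\phi^2+2\partial_\sigma^2+\partial_y^2.$$

Define solutions $\Psi_n=\psi_n(t,\phi)\chi_n(t,\sigma,y)$ of the heat equation on $\mathbb R^3$ by

$$\psi_n=-e^{2t\partial_\phi^2}[\chi(\lambda_n\phi)],\qquad\chi_n=e^{t(2\partial_\sigma^2+\partial_y^2)}[\chi(\mu_n\sigma)g_n(y)].$$

Thus the $n$-th layer has thickness $1/\lambda_n$, and it varies along the tilted plane on the longer scale $1/\mu_n$. By scaling,

$$\partial_\phi\psi_n(t,\pm\sqrt t)=\pm t^{-1/2}f(\lambda_n\sqrt t),\qquad f(\rho)=-\rho\,(e^{2\rho^2\partial^2}\chi')(\rho).\tag{17}$$

The function $f$ is continuous and positive on $(0,\infty)$, because $-\chi'$ is odd, nonzero, and nonnegative on $\mathbb R_+$. Fix $R=2/\min_{[1,\lambda_1]}f$.

Let $\zeta\in\mathcal C_c^\infty((-\pi,\pi)^2\times(0,a))$ equal $1$ near $\{0\}\times[0,1]\times\{z_0\}$. Let $I\subset(0,a)$ be a compact interval containing its vertical support. For $n_0\le N\le\infty$, set

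$$V=V^N=(V_1,0,0),\qquad V_1=R\,\partial_z\Big(\zeta\sum_{n=n_0}^N\Psi_n\Big),\qquad\varepsilon=\lambda_{n_0}^{-\eta}.$$

The state $V$ satisfies (2). The integer $n_0$ will be large, and **the constants below depend neither on $n_0$ nor on $N$**.

*The initial state.* For large $n_0$, we have $\zeta=1$ on the supports of all the $\Psi_n(0)$. The function $u_n=\partial_z\Psi_n(0)$ satisfies $|u_n|+|\nabla u_n|\le C\lambda_n^2$. Its support has vertical sections of length at most $2/\lambda_n$, and a horizontal projection of area at most $C\mu_n^{\kappa-2}$.

Since $\int g=0$, taking a primitive in $y$ shows that the $L^2_zH^{-1}_{xy}$ norms of $u_n$ and $\nabla u_n$ gain a factor $\mu_n^{-1}$ over the resulting $L^2$ bound. By interpolation,

$$\|(u_n,0,0)\|_{\mathcal U^{m+1}}\le C\lambda_n^{3/2}\mu_n^{m-1+\kappa/2},\qquad\|(u_n,0,0)\|_{\mathcal W^q}\le C\lambda_n\mu_n^{(\kappa-2)/q}.$$

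Both series converge by (16). Therefore $X_0^N=X_0^\circ+V^N(0)$ converges in both norms to $X_0^*=X_0^\circ+V^\infty(0)$. For large $n_0$, this limit is within $\delta$ of $X_0^\circ$.

*Positive times.* Put $\ell_n=(\lambda_n^{-2}+t)^{1/2}$. The heat kernel gives

$$\|\partial_\phi^j\psi_n\|_{L^1}+\ell_n\|\partial_\phi^j\psi_n\|_{L^\infty}\le C\lambda_n^{-1}\ell_n^{-j},\qquad|D^j\chi_n|\le C\min(\mu_n,\ell_n^{-1})^j.\tag{18}$$

Hence $\|\nabla^j\Psi_n\|\le C\lambda_n^{-1}\ell_n^{-j}$ and $\|D\nabla^j\Psi_n\|\le C\lambda_n^{-5\eta}\ell_n^{-j}$. The same bounds hold for $\zeta\Psi_n$.

To sum them, we split at $\lambda_n\sqrt t=1$, or use $\ell_n^{-1}\le\lambda_n^ct^{(c-1)/2}$ for $0\le c\le1$. This gives, for $j\ge1$,

$$\sum_{n\ge n_0}\lambda_n^{-1}\ell_n^{-2}\le C\min(t^{-1/2},\varepsilon t^{-3/4}),\qquad\sum_{n\ge n_0}\lambda_n^{-5\eta}\ell_n^{-j}\le C\varepsilon t^{2\eta-j/2}.\tag{19}$$

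Consequently

$$\|\nabla V\|\le C\min(t^{-1/2},\varepsilon t^{-3/4}),\qquad\|V\|+\|DV\|+t^{1/2}\|D\nabla V\|\le C\varepsilon t^{2\eta-1/2}.\tag{20}$$

Let $X^\circ$ be the strong solution starting from $X_0^\circ$. Put $\Lambda^\circ Y=\Lambda Y+B(X^\circ,Y)+B(Y,X^\circ)$, so that $\|\Lambda^\circ Y\|\le C\|\nabla Y\|$. The error made by $X^\circ+V$ in (6) is

$$\mathcal E=(\partial_t-\Delta)V+B(V,V)+\Lambda^\circ V.$$

The first term comes from the cutoff and contains at most two derivatives of the $\Psi_n$. The second is estimated by (13). As $\eta\le1/8$, we obtain

$$\|\mathcal E(t)\|\le C\varepsilon t^{2\eta-1}.\tag{21}$$

### 3.2 The linearized equations

For $L\ge0$, let $\mathcal F$ be the space of $H\in\mathcal C((0,T];\mathbb B)$ with $\|H(t)\|=o(t^{\eta-1})$ as $t\to0$. Its norm is

$$\|H\|_{\mathcal F}=\sup_tt^{1-\eta}e^{-Lt}\|H(t)\|.$$

An operator $H\mapsto\int_0^tk(t,s)H(s)\,ds$ whose kernel satisfies

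$$\|k(t,s)\|_{\mathbb B\to\mathbb B}\le c\,t^{-1/2}(t-s)^{-1/2}\tag{22}$$

has norm at most $C_\eta c$ on $\mathcal F$, uniformly in $L$. Define

$$\mathcal SH(t)=\int_0^tS(t-s)H(s)\,ds,\qquad\mathcal AY=B(V,Y)+B(Y,V),\qquad\mathcal T=\mathcal A\mathcal S.$$

By (7), (11) and (20), $\mathcal T$ is bounded on $\mathcal F$. This bound is not small, because $R$ is not. The following proposition is the main step.

**Proposition 3.** *If $n_0$ is large enough, $\mathrm{Id}+\mathcal T$ is invertible on $\mathcal F$. The threshold for $n_0$ and the bound on the inverse are independent of $N$ and $L$, and the bound is independent of $n_0$.*

**Proof.** The range of $\mathcal T$ lies in the subspace $\mathcal F_I$ of functions supported in $\mathbb T^2\times I$. We compare $\mathcal T$ on this subspace with an operator without walls, and show that a high power of the latter is small.

*Step 1: removing the walls.* Extend $V$ by zero. For $Z=(Z_1,Z_2,Z_3)$ on $\mathbb T^2\times\mathbb R$, write $D\cdot Z=D_1Z_1+D_2Z_2$ and set

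$$\mathcal A_0Z=V_1D_1Z+\partial_zV\Big(\frac za\int_{\mathbb R}D\cdot Z-\int_{-\infty}^zD\cdot Z\Big),$$

$$\mathcal T_0H(t)=\mathcal A_0(t)\int_0^tG(t-s)H(s)\,ds.$$

Let $F$ be supported in $\mathbb T^2\times I$ with $\|F\|=1$. Let $0<\tau\le t$ and $Y=S(\tau)F$. By (12), $\mathcal A(t)Y$ differs from

$$V_1D_1Y-\partial_zV\int_0^zD\cdot Y\tag{23}$$

by at most $C\|DV\|\,\|\partial_zY\|\le C\varepsilon t^{-1/2}\tau^{-1/2}$. We insert the three terms of (9) into (23).

- The remainder $\mathcal R$ contributes at most $C\|\partial_zV\|\tau^{-1/4}\le C\varepsilon t^{-3/4}\tau^{-1/4}$.
- For $G(\tau)F$, replacing $\int_0^z$ by $\int_{-\infty}^z$ costs at most $C\|\partial_zV\|\le C\varepsilon t^{-3/4}$, since $I$ is away from $z=0$.
- The term $P=-e^{\tau\Delta_2}Q\bar F$ does not depend on $z$. Thus $\|V_1D_1P\|\le C\|V\|\tau^{-1/2}$, and
$$-\int_0^zD\cdot P=z\,\nabla_2\cdot e^{\tau\Delta_2}\bar F=\frac za\int_{\mathbb R}D\cdot G(\tau)F.$$

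Since $\tau\le t$, each error is at most $C\varepsilon t^{-1/2}\tau^{-1/2}$. By (22),

$$\|\mathcal T-\mathcal T_0\|_{\mathcal F_I\to\mathcal F_I}\le C\varepsilon.\tag{24}$$

*Step 2: commutators.* Write $\mathcal A_0=\mathcal M_1D_1+\mathcal M_2D_2$. Each $\mathcal M_i(t)$ is a sum of translation-invariant operators multiplied by $V_1$, $\partial_zV$ or $z\partial_zV$.

For $h\in\mathbb R^2$, the tangential translation $\Theta_hZ=Z(x+h_1,y+h_2,z-h_1)$ preserves $\|\cdot\|$. Its commutator with $\mathcal M_i$ involves only the increments of these three coefficients. Hence (20) gives

$$\|\mathcal M_i(t)\|\le Ct^{-1/2},\qquad\|[\Theta_h,\mathcal M_i(t)]\|\le C|h|\big(\|D\partial_zV\|+\|\partial_zV\|\big)\le C\varepsilon|h|/t.$$

Factor $G(\tau)=G'(\tau)\Gamma(\tau)$, where

$$\Gamma(\tau)=e^{\frac\tau2(D_1^2+D_2^2)},\qquad G'(\tau)=e^{\frac\tau2((\partial_x+\partial_z)^2+\partial_y^2)}.$$

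Both are Gaussian averages of translations, hence contractions. Moreover $\Gamma$ involves only the $\Theta_h$. Integrating against the derivative of its Gaussian kernel, we find

$$\|D_i\Gamma(\tau)\|\le C\tau^{-1/2},\qquad\|[D_i\Gamma(\tau),\mathcal M_j(t)]\|\le C\varepsilon/t.\tag{25}$$

*Step 3: powers of $\mathcal T_0$.* The function $\mathcal T_0^kH(s_0)$ is a sum of $2^k$ integrals, over $0<s_k<\dots<s_1<s_0$, of

$$\mathcal M_{i_0}(s_0)G'(\tau_0)P_0\ \cdots\ \mathcal M_{i_{k-1}}(s_{k-1})G'(\tau_{k-1})P_{k-1}\,H(s_k),$$

where $\tau_j=s_j-s_{j+1}$ and $P_j=D_{i_j}\Gamma(\tau_j)$.

Move all the $P_j$ to the left. The operator $P_j$ has to cross $\mathcal M_{i_l}(s_l)$ only for $l\le j$, and then $s_l\ge\tau_j$. By (25), the commutator is at most $C\varepsilon s_l^{-1/2}\tau_j^{-1/2}$. The sum of the commutator terms therefore has a kernel bounded by $C_k\varepsilon\prod_js_j^{-1/2}\tau_j^{-1/2}$. Using (22) $k$ times, its norm is at most $C_k\varepsilon$.

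In the remaining term, the derivatives share the whole smoothing time:

$$\Big\|\prod_jP_j\Big\|=\Big\|\prod_jD_{i_j}\Gamma\Big(\frac{s_0-s_k}k\Big)\Big\|\le\Big(\frac{Ck}{s_0-s_k}\Big)^{k/2}.$$

The factors $\mathcal M$ contribute $C^ks_0^{-1/2}\prod_{j=1}^{k-1}s_j^{-1/2}$, and

$$\int_{s_k<s_{k-1}<\dots<s_1<s_0}\ \prod_{j=1}^{k-1}\frac{ds_j}{\sqrt{s_j}}\le\frac{(2\sqrt{s_0-s_k})^{k-1}}{(k-1)!}.$$

So this term satisfies (22), and we conclude that

$$\|\mathcal T_0^k\|\le\frac{C^kk^{k/2}}{(k-1)!}+C_k\varepsilon,$$

with $C$ independent of $k$. The first term tends to $0$ as $k\to\infty$.

By (24), $\|\mathcal T^{k+1}\|\le C(\|\mathcal T_0^k\|+C_k\varepsilon)$. Choosing first $k$ and then $n_0$, we get $\|\mathcal T^{k+1}\|\le1/2$. The Neumann series of $\mathrm{Id}+\mathcal T$ then converges with a uniform bound. □

### 3.3 The exact solution

We look for $X^N=X^\circ+V^N+\mathcal SH^N$. This is a mild solution as soon as $H=H^N$ solves

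$$(\mathrm{Id}+\mathcal T)H=-\mathcal E-\Lambda^\circ\mathcal SH-B(\mathcal SH,\mathcal SH).\tag{26}$$

By (7), (11), (21) and $e^{-L\tau}\le(L\tau)^{-1/4}$, we have

$$\|\mathcal E\|_{\mathcal F}\le C\varepsilon,\qquad\|\Lambda^\circ\mathcal SH\|_{\mathcal F}\le CL^{-1/4}\|H\|_{\mathcal F},$$

$$\|B(\mathcal SH,\mathcal SH')\|_{\mathcal F}\le Ce^{LT}\|H\|_{\mathcal F}\|H'\|_{\mathcal F}.$$

Fix $L$ large, and then take $n_0$ large. Proposition 3 and the contraction principle solve (26) for every $N\le\infty$, with $\|H^N\|_{\mathcal F}\le C\varepsilon$. In particular,

$$\|\mathcal SH^N(t)\|_{L^\infty}\le\|\nabla\mathcal SH^N(t)\|\le C\varepsilon t^{\eta-1/2},\qquad\|X^N(t)\|_{L^\infty}\le Ct^{-1/2}.\tag{27}$$

By Proposition 2, $X_0^N\in\mathcal D_T$ for finite $N$, and $X^*=X^\infty$ is strong for positive times.

Subtracting two copies of (26) and absorbing the contracting terms gives

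$$\|H^N-H^\infty\|_{\mathcal F}\le C\|(\mathcal T^N-\mathcal T^\infty)H^\infty\|_{\mathcal F}+C\|\mathcal E^N-\mathcal E^\infty\|_{\mathcal F}.$$

Both functions on the right are $o(t^{\eta-1})$ as $t\to0$, uniformly in $N$. As $N\to\infty$, they tend to zero uniformly on every $[\tau,T]$. Hence $H^N\to H^\infty$ in $\mathcal F$, and $X^N\to X^*$ uniformly on $[\tau,T]\times\Omega$. Together with (27), this proves assertion 2 of Theorem 1.

Inequality (14) passes to the limit, so $X^*\in L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. The first bound in (7) gives $\|\mathcal SH^\infty(t)\|\to0$ as $t\to0$. Thus $X^*(t)\to X_0^*$ in distributions, hence weakly in $L^2$. By (14) the convergence is strong. This proves assertion 1.

### 3.4 The trajectories

Let $T_0=\lambda_{n_0}^{-2}$, which is less than $T$ for large $n_0$. For $t\le T_0$ we have $|U^\circ|\le C\le C\varepsilon t^{-1/2}$. By (27),

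$$|u^*-V_1^\infty|+|v^*|\le C\varepsilon t^{-1/2}.\tag{28}$$

Fix $y_0\in\Sigma_0$, and consider points with $z=z_0$, $|x|\le\sqrt t$ and $|y-y_0|\le\sqrt t$. There $\zeta=1$ and $\phi=\sigma=x$. The function $\chi_n(0)$ is $C\mu_n$-Lipschitz and equals $1$ at $(0,y_0)$, so $|\chi_n-1|\le C\mu_n\sqrt t$ at these points. By (18),

$$|\partial_z\Psi_n-\partial_\phi\psi_n|\le|\partial_\phi\psi_n|\,|\chi_n-1|+|\psi_n\partial_\sigma\chi_n|\le C\lambda_n^{-5\eta}\ell_n^{-1}.$$

We sum over $n$ and use (17), (19) and (28). For small $\varepsilon$ we obtain

$$\pm u^*(t,\pm\sqrt t,y,z_0)\ge t^{-1/2}\Big(R\sum_{n\ge n_0}f(\lambda_n\sqrt t)-C\varepsilon\Big)\ge t^{-1/2}.\tag{29}$$

The last inequality holds because $f>0$ and $\lambda_n\sqrt t\in[1,\lambda_1]$ for some $n\ge n_0$.

Now release floats at a time $\tau\in(0,T_0)$ from the segment $[-\sqrt\tau,\sqrt\tau]\times\{y_0\}$. For $t\ge\tau$ the field is horizontally Lipschitz, so their trajectories are unique and depend continuously on the starting point. By (28), they satisfy $|y(t)-y_0|\le\sqrt t$ up to time $T_0$.

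The speed in (29) exceeds $\frac d{dt}\sqrt t$. Hence the two extreme floats remain in $x\ge\sqrt t$ and $x\le-\sqrt t$ respectively. By the intermediate value theorem, for each $c\in[-\sqrt{T_0},\sqrt{T_0}]$ one of the floats satisfies $x(T_0)=c$.

Fix $c$ and let $\tau\to0$. By (27), these curves are uniformly $1/2$-Hölder continuous. A subsequence converges to a trajectory starting from $(0,y_0)$ at time $0$, with $x(T_0)=c$. It extends to $[0,T]$. Trajectories with different values of $c$ cannot meet at a positive time, by uniqueness for $t>0$. This proves assertion 3, and Theorem 1. □

### 3.5 Proof of Corollary 1

Let $\xi$ be one of the trajectories starting from $\xi_0$, and let $d=\xi(t_1)$. Let $\xi^N$ be the trajectory of $U^N$ with $\xi^N(t_1)=d$.

For every $\tau\in(0,t_1)$, Gronwall's lemma gives $\xi^N(\tau)\to\xi(\tau)$. By (27), both curves move by at most $C\sqrt\tau$ on $[0,\tau]$. Hence $h_N=\xi_0-\xi^N(0)$ tends to $0$.

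Translate $X_0^N$ horizontally by $h_N$. The resulting states $\tilde X_0^N\in\mathcal D_T$ satisfy

$$\tilde X_0^N\to X_0^*\ \text{ in }\mathcal U^{m+1},\qquad\mathcal G(t_1;\tilde X_0^N)=d+h_N\to d.$$

This holds for a continuum of values of $d$, so no extension of $\mathcal G$ is continuous at $X_0^*$.

For each of these values, $\inf\mathcal J=0$. A minimizer must then equal $X_0^*$ and satisfy $\mathcal G(t_1;X_0^*)=d$. This is possible for at most one $d$. □

## 4 Norm inflation

In this section we prove Theorem 3. A weak current of depth of order one, oscillating horizontally, has a large vertical velocity. This velocity shears a thin layer of the other component.

### 4.1 The initial state

Let $s=m+1\in(0,1)$, and fix $\vartheta$ with $s<\vartheta<\min(1,s+\frac12)$. We use four parameters, chosen in this order: $\varepsilon$ small, then $M$, $A$ and $\lambda$ large. The constants $C,c>0$ do not depend on them, and $o(1)$ refers to $\lambda\to\infty$. Set

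$$\ell=\lambda^{-\vartheta},\qquad n_\lambda=\ell\lambda^{-1/2},\qquad b=\varepsilon\lambda^{\vartheta+1/2-s},\qquad t_\lambda=\frac M{A\lambda^2},$$

so that $b\,n_\lambda\lambda^s=\varepsilon$.

Let $\chi(x,y)$ and $\chi_1(x,y)\ge0$ be fixed nonzero bump functions rescaled to width $\ell$, with $\chi=1$ near the support of $\chi_1$. Let $h\in\mathcal C_c^\infty(0,a)$ equal $1$ near $z_0$, and let $k\in\mathcal C_c^\infty(\mathbb R)$ be nonzero. We take

$$u_0=A\chi\sin(\lambda x)\,h'(z),\qquad v_0=b\chi\sin(\lambda x)\,k'(\lambda(z-z_0)),\qquad\theta_0=0.$$

This state satisfies (2). Since $\lambda\ell$ is a positive power of $\lambda$, the rapid decay of $\hat\chi$ gives $\|\chi\sin(\lambda x)\|_{H^j(\mathbb T^2)}\le C\ell\lambda^j$ for real $j\in[-1,1]$. Moreover $A\ell=o(bn_\lambda)$, because $\vartheta>s$. Hence, for large $\lambda$,

$$\|X_0\|_{\mathcal U^{m+1}}\le C\varepsilon,\qquad\|X_0\|_{L^2}\le Cbn_\lambda.\tag{30}$$

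### 4.2 The vertical velocity

Let $V=(e^{t\Delta_2}u_0,0,0)$ and $Y=X-V$. Then

$$\|\nabla V\|\le CA\lambda,\qquad\|\partial_zV\|\le CA,\qquad\|(\partial_t-\Delta)V+B(V,V)+\Lambda V\|\le CA^2\lambda.$$

Since $\vartheta<s+1/2$, we can fix $q>2$ with $b\lambda^{2/q-1}\to0$. We have $\|Y(0)\|_{\mathcal W^q}\le Cb$. By (7), (8) and (11), the function $y(\tau)=\lambda^{-1}\|\nabla Y(\tau/\lambda^2)\|$ satisfies, for $\tau\le1$,

$$y(\tau)\le o(1)\,\tau^{-1/q}+C\int_0^\tau\frac{(A+y(\tau'))\,y(\tau')}{\sqrt{\tau-\tau'}}\,d\tau'.$$

As long as $y(\tau)\le\tau^{-1/q}$, Gronwall's lemma improves this bound to $y(\tau)\le o(1)\tau^{-1/q}$. By continuity and the criterion of section 2.3, the strong solution exists on $[0,\lambda^{-2}]$, and

$$\lambda\int_0^{\lambda^{-2}}\big(\|U\|_{L^\infty}+\|w-w(V)\|_{L^\infty}\big)\,dt=o(1).\tag{31}$$

Here $w(V)=-Ah(z)e^{t\Delta_2}\partial_x(\chi\sin\lambda x)$. Put $w_0=-A\lambda\cos(\lambda x)$. Using $\|e^{t\Delta_2}F-F\|_{L^\infty}\le t\|\Delta_2F\|_{L^\infty}$, we get

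$$|w(V)-w_0|\le CA\lambda^3t\qquad\text{where }\chi_1\ne0\text{ and }h=1.\tag{32}$$

### 4.3 Conclusion

We test the equation for $v$ against a function transported by $w_0$:

$$\varphi=\chi_1\sin(\lambda x)\,k'(\Phi),\qquad\Phi=\lambda(z-z_0)+A\lambda^2t\cos(\lambda x).$$

Indeed $\partial_t\varphi+w_0\partial_z\varphi=0$. For $t\le t_\lambda$ and large $\lambda$, the function $\varphi$ is supported where $h=1$, and

$$\|\nabla^j\varphi\|_{L^2}\le C(M\lambda)^jn_\lambda\quad(j\le2),\qquad\|\partial_z\varphi\|_{L^2}\le C\lambda n_\lambda.$$

Its vertical mean vanishes, so $p_s$ drops out:

$$\frac d{dt}\int v\varphi=\int v\big(\Delta\varphi+U\cdot\nabla_2\varphi+(w-w_0)\partial_z\varphi\big)-\alpha\int u\varphi+\beta\int\Big(\int_0^z\theta\Big)\partial_y\varphi.$$

By (14) and (30), $\|X(t)\|_{L^2}\le Cbn_\lambda$. By (31) and (32), the variation of $\int v\varphi$ on $[0,t_\lambda]$ is therefore at most

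$$Cbn_\lambda^2\big(M^2\lambda^2t_\lambda+A\lambda^4t_\lambda^2+o(1)\big)\le Cbn_\lambda^2\big(M^3/A+o(1)\big).$$

Initially $\int v_0\varphi(0)\ge2cbn_\lambda^2$. Taking $A$ much larger than $M^3$, and then $\lambda$ large, we obtain

$$\int v(t_\lambda)\varphi(t_\lambda)\ge cbn_\lambda^2.\tag{33}$$

At time $t_\lambda$, the test function is almost a horizontal derivative:

$$\varphi(t_\lambda)=-\frac1{M\lambda}\Big(\partial_x\big(\chi_1k(\Phi)\big)-k(\Phi)\,\partial_x\chi_1\Big).$$

By interpolation, $\|\chi_1k(\Phi)\|_{2,1-s}\le C(M\lambda)^{1-s}n_\lambda$. Since $\lambda\ell\to\infty$, the second term contributes only $o(bn_\lambda^2)$ to (33). Thus

$$cbn_\lambda^2\le C(M\lambda)^{-s}n_\lambda\|v(t_\lambda)\|_{2,s}+o(bn_\lambda^2),$$

which gives $\|v(t_\lambda)\|_{2,s}\ge c'\varepsilon M^s$.

It remains to choose $\varepsilon$ with $C\varepsilon\le\delta$ in (30), and $M$ with $c'\varepsilon M^s\ge1/\delta$. Since $t_\lambda\to0$, Theorem 3 follows. □
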